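# Functions of $k$ Halfspaces Are Learnable in Time $2^{\mathrm{poly}(k)\cdot\tilde O(\sqrt n)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are an arbitrary function of $k$ halfspaces in $\mathbb R^n$ and the data distribution is arbitrary, how fast must the cost of learning grow with $k$? Alman, Patel and Servedio recently gave a PAC learner with running time $2^{\sqrt n(\log n)^{O(k)}}$. Its exponent is exponential in $k$, so it is subexponential only for $k$ up to order $\log n/\log\log n$. We give a learner with running time $2^{\tilde O(k^8\sqrt n)}$, with no assumption on margins, weights or bit lengths. It also learns the sign of any ReLU network with one hidden layer of $k$ units. The main tool is a trimming theorem: a randomized procedure that does not know a linear form removes its heavy tails with probability $2^{-\tilde O(\sqrt n)}$. The procedure controls only third moments, but does so along a whole path of exponential tilts.

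## 1 Introduction

A function of $k$ halfspaces has the form

$$f(x)=g\big(h_1(x),\dots,h_k(x)\big),\qquad h_j(x)=\operatorname{sign}(\langle a_j,x\rangle-b_j),\tag{1}$$

where $g$ is any Boolean function. Polyhedra with $k$ facets have this form, as do threshold networks of any depth whose first layer has width $k$.

One halfspace is PAC learnable in polynomial time (Blumer et al., 1989). The intersection of two has been studied since Baum (1990), but no distribution-free $2^{o(n)}$ algorithm was known before Alman et al. (2026), who learn (1) in time $2^{\sqrt n(\log n)^{O(k)}}$. Must each additional halfspace multiply the exponent? Or can we keep $\sqrt n$ and pay only a polynomial in $k$?

**Motivation.** For weak learning, it suffices to find a reweighting of the sample under which all $k$ halfspaces are nearly constant. After a change of coordinates, each $h_j$ is represented by a bounded linear form $t_j$, which may be nearly zero on most points. A lucky Gaussian guess then simulates the exponential tilt $e^{\lambda t_j}$.

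For one halfspace this is enough. For several, the tilts interfere. Let $(t_1,t_2)$ be uniform on $(1,1),(3,0),(0,3),(0,0)$, where $0$ means too close to the hyperplane for the sign to be seen. Under every tilt, the mass of $(1,1)$ is the geometric mean of the other three masses, so it never exceeds $1/4$. A tilt can thus gain margin for one halfspace and lose another entirely. Heavy tails allow such exchanges at larger and larger scales. We show that the tails can be removed, after which only $\mathrm{poly}(k,\log n)$ exchanges are possible.

**Contributions.**

- We prove that (1) is PAC learnable in time $2^{\tilde O(k^8\sqrt n)}$ under every distribution on $\mathbb R^n$ (Section 3). This is $2^{\tilde O(\sqrt n)}$ for polylogarithmic $k$, and $2^{o(n)}$ for $k\le n^{c}$ with any fixed $c<1/16$.
- We prove the trimming theorem, by alternating two kinds of cuts with small tilts (Section 4).
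- We give a label-free search that makes $k$ unknown halfspaces nearly constant at the same time (Section 5).

To our knowledge, this is the first bound for (1) over $\mathbb R^n$ whose exponent is $\tilde O(\sqrt n)$ times a polynomial in $k$.

## 2 Related Work

Faster algorithms for functions or intersections of halfspaces are known under restrictions on the distribution, the weights or the margin (Klivans et al., 2004; Klivans & Servedio, 2008; Vempala, 2010). In general, an intersection of two halfspaces can have threshold degree $\Omega(n)$ (Sherstov, 2013). Under lattice assumptions, intersections of $n^{\Omega(1)}$ halfspaces cannot be learned in polynomial time (Klivans & Sherstov, 2009).

The closest work is Alman et al. (2026). We keep their plan of Forster transforms, Gaussian guesses, a nearly pure region and boosting. We replace their nested restarts, which cause the factor $(\log n)^{O(k)}$. The preprint arXiv:2612.42369 gives subexponential *agnostic* learners for compositions of halfspaces, including time $2^{o(n)}$ for intersections of $o(n^2/(\log\log n)^2)$ halfspaces at constant excess error. Our theorem handles neither noise nor that many halfspaces.

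Several ingredients have precedents:

- Gaussian guesses of cost $\sqrt n$ appear in Rothvoss's (2014) proof of Lovett's (2016) log-rank bound. Related reweightings appear in Barak et al. (2017).
- Our Gaussian steps are stochastic localization, where third moments drive the covariance (Eldan, 2013; El Alaoui & Montanari, 2022).
- Dunagan & Vempala (2004) use a determinant potential for outlier removal.
- Weighing the second-order gain of a relative perturbation against its information cost is the splitting test of deterministic annealing (Rose, 1998) and of the Information Bottleneck (Wu & Fischer, 2020).
- Gaussian contraction of a third-order tensor is a standard tool in tensor decomposition (Ma et al., 2016).

## 3 Learning functions of halfspaces

### 3.1 Definitions

We count operations on real numbers, including exponentials, eigendecompositions and Gaussian sampling. The letter $C$ denotes absolute constants that may change between occurrences, and $\tilde O$ hides logarithmic factors. By padding, we assume that $n$ exceeds a large constant.

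Let $\mathcal C_k$ be the class of $f:\mathbb R^n\to\{\pm1\}$ for which there are halfspaces $h_1,\dots,h_k$ such that $f$ agrees with some halfspace on each region where $(h_1,\dots,h_k)$ is constant. Constants count as halfspaces. The class contains (1) and the signs of ReLU networks with one hidden layer of width $k$.

Fix a list of $N$ points, treating repeated points as distinct.

**Definition 1. Cells and forms:** A *cell* is a probability distribution $\nu$ on the list. We write $\nu(\psi)$ for the mean of $\psi$. A *feature map* assigns to each point a vector $u(x)\in\mathbb R^n$ with $|u(x)|\le4\sqrt n$. A *form* is a function $t=\langle w,u\rangle$ with $|w|\le1$.

**Definition 2. Moves:** A *cut* along a set $A$ conditions the cell on $A$ with probability $\nu(A)$, and on $A^c$ otherwise. Its *load* is $\log(1/p)$, where $p$ is the mass of the chosen side. A *Gaussian step* $(u,\tau)$ draws $Y\sim\mathcal N(0,\tau I)$, multiplies $\nu$ by $\exp(\langle Y,u\rangle-\tau|u|^2/2)$, and renormalizes. Its load is $16n\tau$.

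**Definition 3. Price:** A *search* is a randomized procedure that changes the cell only by moves, and sees neither labels nor halfspaces. It reaches a goal *at price $L$* if, with probability at least $e^{-L}$, it does so with total load at most $L$.

Prices add when searches are run in sequence.

### 3.2 Main results

**Theorem 1.** *For every distribution on $\mathbb R^n$, the class $\mathcal C_k$ is PAC learnable from random examples, to error $\varepsilon$ with confidence $1-\delta$, in time*
$$2^{\tilde O(k^8\sqrt n)}\cdot\mathrm{poly}\big(1/\varepsilon,\log(1/\delta)\big).$$

Appendix F derives this from a statement about unlabeled points, which is proved in Appendix E.

**Theorem 2.** *Algorithm 1 runs in time $\mathrm{poly}(N,n,k)$. For every list and all halfspaces $h_1,\dots,h_k$, it outputs, at price $L=\tilde O(k^8\sqrt n)$, a cell in which $(h_1,\dots,h_k)$ is constant outside a set of mass $n^{-2}$. The price does not depend on $N$.*

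## 4 Understanding the search

### 4.1 Stability and third moments

Under the tilt $e^{rt}$, the derivative of the variance of $t$ is its third central moment. We therefore keep that moment small while $r$ moves from $0$ to a target $\kappa$.

Fix a feature map $u$ and an integer $\kappa\ge1$. For a large integer constant $C_0$, put
$$R=(n\kappa)^{C_0},\qquad \ell=\log R,\qquad \eta=64n/R^2,\qquad \Theta=C\ell^{3/2}n^{1/4}.$$
For a cell $\nu$, let
$$\Gamma=\operatorname{Cov}_\nu(u)+\eta I,\qquad \Phi(\nu)=\log\det\Gamma,$$
$$y=\Gamma^{-1/2}\big(u-\nu(u)\big),\qquad T(z)=\nu\big(\langle z,y\rangle\,yy^\top\big).$$
Then $|y|\le R$ and $\nu(yy^\top)=I-\eta\Gamma^{-1}\preceq I$. The function $\Phi$ is concave, and its values lie in an interval of length $Cn\ell$.

A set is *admissible* for a unit vector $z$ if it has the form $\{\langle z,y\rangle\ge s\}$ with $s\in R^{-3}\mathbb Z\cap[-R,R]$, and its mass lies in $[R^{-4},1-R^{-4}]$. Let $\mathsf H$ be the binary entropy in nats.

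**Definition 4. Stability:** A cell is *stable* if $\|T(z)\|_F\le\Theta$ for all unit vectors $z$.

Stability is tested by one singular value computation. An unstable cell has a cut that lowers $\Phi$ by much more than its expected load.

**Lemma 1.** *In an unstable cell, one can find in polynomial time an admissible set $A$ whose cut lowers $\Phi$ in expectation by at least $\frac12\sqrt n\,\mathsf H(\nu(A))$.*

We call this the *canonical cut*. In a stable cell, a skewed form can be partly found by guessing. A *guessed cut* is made as follows:

1. Choose $\alpha$ uniformly among the powers of two in $[1/R,R]$.
2. Draw $\gamma\sim\mathcal N(0,\rho^2I)$, where $\rho=\alpha/(4\Theta\sqrt\ell)$.
3. Let $U$ be the span of the eigenvectors of $T(\gamma)$ whose eigenvalues exceed $2\alpha$ in absolute value.
4. Choose a uniform unit vector $z\in U$ and a uniform admissible set $A$ for $z$, and cut along $A$. Do nothing if either choice is impossible.

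**Lemma 2.** *Suppose that $\nu$ is stable and that a form $t$ has variance $\sigma^2$ and third central moment greater than $(1+\sigma^2)/\kappa$. Then there is $\mu\ge1/(\kappa\ell\Theta)$ such that, with probability at least $\exp(-C\kappa^2\ell^3\Theta^2\mu)$, the guessed set satisfies*
$$\operatorname{Var}_\nu\big(\mathbb E[t\mid 1_A]\big)\ge\mu/(C\ell^3).$$

Both lemmas are proved in Appendix B. In Lemma 2, the cost of a guess is proportional to the variance it removes. A bounded supply of variance therefore pays for all the guesses.

### 4.2 Trimming

The routine Trim of Section 5 alternates these cuts with small Gaussian steps. It makes the tails of a form light while retaining a prescribed set $G$.

**Theorem 3.** *Let $t$ be a form for $u$, let $\psi_1,\psi_2\ge0$, and let $G\subseteq\{|t|\le1\}$ satisfy*
$$\nu(G)\ge100e^{-\kappa},\qquad \nu(t^21_{|t|>1})\le2\nu(G).$$
*At price $\tilde O(\kappa^6\sqrt n)$, two calls to $\mathrm{Trim}(u,\kappa)$ turn $\nu$ into a cell proportional to $\nu W$, where*
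$$\nu(W1_G)=\nu(G),\qquad \nu(W\psi_i)\le10^4\,\nu(\psi_i),\qquad \nu(We^{\kappa|t|})\le e^{C\kappa^2}.$$

The proof is in Appendix C. The difficulty is that $G$ may have very small mass under the tilts, so cuts that behave well for the tilted cell need not behave well for $G$. We show that the two can disagree only by a bounded total amount, so that repeated attempts succeed.

### 4.3 Competing halfspaces

Forms for the halfspaces come from the Forster transform. The proof of the next lemma is in Appendix D.

**Lemma 3.** *Given a cell $\nu$, a polynomial-time procedure Frame outputs, with probability at least $1/2$, a feature map with the following property. For every halfspace $h$ there are a form $t$ and a set $G\subseteq\{1/2\le t\le1\}$ such that $h$ is constant on $\{t>0\}$ and*
$$\nu(G)\ge n^{-3/2}/128,\qquad \nu(t^21_{|t|>1})\le2\nu(G).$$

In the analysis, we tilt by the forms of a set of *active* halfspaces and charge a fixed penalty for each. A form that earns its penalty is positive on nearly all of the cell. An inactive halfspace can always earn its penalty with a new frame, which raises the penalized log partition function. Trimming bounds that function from above, so all halfspaces are soon active together.

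## 5 Algorithm for finding a pure cell

Set $\Lambda=\lceil C\log(nk)\rceil$, $\kappa=3k\Lambda$ and $\xi=R^{-10}$.

**Algorithm 1.** Start with the uniform cell and $u_1=\dots=u_k=0$. Repeat at most $C\kappa^2$ times:

1. Choose $j\in[k]$ uniformly, and set $u_j\leftarrow\mathrm{Frame}(\nu)$.
2. Call $\mathrm{Trim}(u_j,\kappa)$ twice.
3. For each $i\in[k]$, make the Gaussian step $(u_i,\Lambda/\sqrt n)$.
4. With probability $1/2$, stop.

Output the final cell.

**Subroutine $\mathrm{Trim}(u,\kappa)$.** Repeat at most $S=\lceil C\kappa^4\rceil$ times:

1. Run a *sweep* of at most $R^{12}$ moves. At each turn:
   - with probability $R^{-12}$, end the sweep;
   - with probability $R^{-12}$, make a guessed cut;
   - otherwise make the *default move*, which is the canonical cut if the cell is unstable and the Gaussian step $(u,\xi/\sqrt n)$ if it is stable.
2. Make the *return step*, which is the Gaussian step $(u,\kappa/\sqrt n)$.
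3. With probability $1/2$, stop.

## 6 Conclusion

The exponent for learning functions of $k$ halfspaces can be polynomial in $k$ while remaining $\tilde O(\sqrt n)$ in the dimension. Some dependence on $k$ is necessary, since for $k\le n$ the class has VC dimension at least $2^k$. We have not optimized the power $8$. Our result assumes noiseless labels and does not improve the factor $\sqrt n$, even for $k=2$.

## References

- J. Alman, S. Patel, R. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.
- B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*, 2017.
- E. Baum. On learning a union of half spaces. *J. Complexity*, 1990.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- I. Diakonikolas, C. Tzamos, D. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. *STOC*, 2023.
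- J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.
- A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- Y. Freund. Boosting a weak learning algorithm by majority. *Inf. Comput.*, 1995.
- A. Klivans, R. O'Donnell, R. Servedio. Learning intersections and thresholds of halfspaces. *JCSS*, 2004.
- A. Klivans, R. Servedio. Learning intersections of halfspaces with a margin. *JCSS*, 2008.
- A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 2009.
- S. Lovett. Communication is bounded by root of rank. *JACM*, 2016.
- T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.
- K. Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. *Proc. IEEE*, 1998.
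- T. Rothvoss. A direct proof for Lovett's bound on the communication complexity of low rank matrices. arXiv preprint, 2014.
- R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.
- A. Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica*, 2013.
- *Subexponential-time agnostic learning of halfspace compositions.* arXiv:2612.42369.
- J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- S. Vempala. A random-sampling-based algorithm for learning intersections of halfspaces. *JACM*, 2010.
- T. Wu, I. Fischer. Phase transitions for the Information Bottleneck in representation learning. *ICLR*, 2020.

# Appendix

## A Guided runs

We bound prices by a change of measure. A *guide* knows the forms and generates the random choices of a search from a hidden point $x$, called the *anchor*.

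- At a cut, it takes the side containing $x$. The *cost* is the load.
- At a Gaussian step, it draws $Y\sim\mathcal N(\tau u(x)+\theta,\tau I)$. The cost is $16n\tau+|\theta|^2/\tau$.
- At any other random choice, it uses the search's own law conditioned on an event $E$. The cost is $\log(1/\Pr E)$.

The vector $\theta$ and the event $E$ may depend on the transcript so far, but not otherwise on $x$. The *tilt* is the sum of the functions $\langle\theta,u\rangle$ used so far.

**Lemma 4.** *Start from a cell $\nu$ and draw the anchor from $\pi\ll\nu$. Let $\mathbb P$ be the law of the transcript. Let $p_s(x)$ be the density of the transcript up to time $s$ given anchor $x$, and put $W_s=p_s/\pi(p_s)$.*

*(a) The current cell is proportional to $\nu W_se^{\mathrm{tilt}}$.*

*(b) We have $\pi(W_s)=1$. For $\psi\ge0$, the process $\nu(W_s\psi)$ is a $\mathbb P$-supermartingale. In particular, it ever exceeds $c\,\nu(\psi)$ with probability at most $1/c$.*

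*(c) If the total cost is always at most $L$ and a goal has $\mathbb P$-probability at least $1/2$, then the search reaches it at price $2L+2$.*

*Proof.* As a function of $x$, the guided density of $Y$ is proportional to
$$\exp\big(\langle Y,u(x)\rangle-\tau|u(x)|^2/2-\langle\theta,u(x)\rangle\big).$$
The likelihood of a cut is the indicator of the chosen side. This gives (a). Part (b) holds because $W_s(x)$ is a likelihood ratio against $\mathbb P$.

For (c), the chain rule bounds the relative entropy of the guided law from the unguided law by the expected cost, for each anchor. By convexity, the relative entropy of $\mathbb P$ from the unguided law is at most $L$. Now use
$$P(E)\log\big(1/Q(E)\big)\le\mathrm{KL}(P\|Q)+\log2.\tag{2}$$
Since load never exceeds cost, (c) follows. ∎

## B Proofs of Lemmas 1 and 2

We first reduce linear functions to thresholds. Let $z$ be a unit vector, and let $\psi$ take values of norm at most $R^2$ in a Euclidean space. Then
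$$\|\operatorname{Cov}(\langle z,y\rangle,\psi)\|\le\frac CR+C\ell^{3/2}\max_{A\text{ admissible}}\frac{\|\operatorname{Cov}(1_A,\psi)\|}{\sqrt{\mathsf H(\nu(A))}},\tag{3}$$
where an empty maximum is zero.

To see this, round $\langle z,y\rangle$ down to a multiple of $R^{-3}$. This changes the covariance by $O(1/R)$. Up to a constant, the rounded function is $R^{-3}\sum_s1_{\langle z,y\rangle\ge s}$, with $O(R^4)$ terms. Each inadmissible indicator has covariance $O(R^{-2})$ with $\psi$, so these terms contribute $O(1/R)$ in total. For an admissible term, Chebyshev's inequality gives $\mathsf H\le C\ell\min(1,s^{-2})$. Hence $R^{-3}\sum_s\sqrt{\mathsf H}\le C\ell^{3/2}$, which proves (3).

*Proof of Lemma 1.* Apply (3) to $\psi=yy^\top$ and a unit vector maximizing $\|T(z)\|_F$. If the constant in $\Theta$ is large enough, some admissible $A$ satisfies
$$\|K\|_F^2\ge\sqrt n\,\mathsf H(\nu(A)),\qquad K=\operatorname{Cov}(1_A,yy^\top).$$
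The cells $\nu_\pm=\nu\cdot\big(1\pm(1_A-\nu(A))\big)$ are mixtures of the two sides of the cut, and their average is $\nu$. Their matrices satisfy $\Gamma_\pm\preceq\Gamma^{1/2}(I\pm K)\Gamma^{1/2}$. By concavity, the expected value of $\Phi$ after the cut is at most
$$\tfrac12\Phi(\nu_+)+\tfrac12\Phi(\nu_-)\le\Phi(\nu)+\tfrac12\log\det(I-K^2)\le\Phi(\nu)-\tfrac12\|K\|_F^2.\qquad∎$$

*Proof of Lemma 2.* Put $v=\Gamma^{1/2}w$, $\omega^2=1+\sigma^2$ and $M=T(v)$. Then $t-\nu(t)=\langle v,y\rangle$, and
$$|v|\le\omega,\qquad\|M\|_F\le\Theta\omega,\qquad v^\top Mv>\omega^2/\kappa.$$

**Choosing a scale.** Let $P_s$ project onto the eigenvectors of $M$ with eigenvalue at least $s$. We have
$$v^\top Mv\le\int_0^{\Theta\omega}|P_sv|^2\,ds.$$
The range $s\le1/(2\kappa)$ contributes at most $\omega^2/(2\kappa)$, and $\log(2\kappa\Theta\omega)\le\ell/2$. So for some $s\le\Theta\omega$, the number $\mu=|P_sv|^2$ satisfies $s\mu\ge\omega^2/(\kappa\ell)$. In particular, $\mu\ge1/(\kappa\ell\Theta)$.

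Let $\alpha$ be $s\sqrt\mu/(12\omega)$ rounded down to a power of two. It lies in $[1/R,R]$ and satisfies
$$\omega^2/\alpha^2\le C\kappa^2\ell^2\mu.\tag{4}$$

**Guessing $M$.** By symmetry of the third moment tensor,
$$z^\top\Big(\sum_iT(e_i)^2\Big)z=\|T(z)\|_F^2\le\Theta^2|z|^2.$$
For symmetric $n\times n$ matrices $A_i$ and independent standard Gaussians $\zeta_i$, Tropp (2015, Theorem 4.1.1) gives
$$\mathbb E\Big\|\sum_i\zeta_iA_i\Big\|\le\Big(2\log(2n)\,\Big\|\sum_iA_i^2\Big\|\Big)^{1/2}.$$
So the event $\|T(\gamma)-M\|\le\alpha$ has probability at least $1/2$ when $\gamma\sim\mathcal N(v,\rho^2I)$. By Cauchy–Schwarz and (4), its probability under $\mathcal N(0,\rho^2I)$ is at least
$$\tfrac14e^{-\omega^2/\rho^2}\ge\exp(-C\kappa^2\ell^3\Theta^2\mu).$$

**The subspace.** On this event, Weyl's inequality gives
$$\dim U\le\|M\|_F^2/\alpha^2\le C\kappa^2\ell^2\Theta^2\mu.$$
Also, $M'=P_UT(\gamma)$ satisfies $\|M'-M\|\le3\alpha$. Write $P_sv=Mq$ with $|q|\le\sqrt\mu/s$. Then $M'q\in U$ is within $\mu/(4\omega)$ of $P_sv$. Thus $\langle M'q,v\rangle\ge3\mu/4$ and $|M'q|\le5\sqrt\mu/4$, and so $|P_Uv|\ge0.6\sqrt\mu$.

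**The cut.** With probability at least $e^{-C\dim U}$, the vector $z$ has $\langle z,v\rangle\ge|P_Uv|/2$. In that case,
$$\operatorname{Cov}(\langle z,y\rangle,t)=\langle z,v\rangle-\eta\langle z,\Gamma^{-1/2}w\rangle\ge0.3\sqrt\mu-\sqrt\eta\ge\sqrt\mu/4.$$
By (3), some admissible $A$, of mass $p$, has $\operatorname{Cov}(1_A,t)^2\ge\mu\mathsf H(p)/(C\ell^3)$. Since $\mathsf H(p)\ge p(1-p)$,
$$\operatorname{Var}\big(\mathbb E[t\mid1_A]\big)=\frac{\operatorname{Cov}(1_A,t)^2}{p(1-p)}\ge\frac{\mu}{C\ell^3}.$$
Guessing $\alpha$ and $A$ costs a further factor $e^{-C\ell}$. This is absorbed because $\kappa^2\ell^3\Theta^2\mu\ge\ell$. ∎

## C Proof of Theorem 3

### C.1 One sweep

Let $m$ and $\sigma^2$ be the mean and variance of $t$ in the current cell, and let $\omega^2=1+\sigma^2$. The guide runs a sweep by the following rule.

- If the cell is unstable, make the canonical cut.
- If it is stable and the third central moment exceeds $\omega^2/\kappa$, make a guessed cut, conditioned on the event of Lemma 2.
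- Otherwise *push*: make the default Gaussian step with $\theta=\xi w$.

The tilt is $rt$, where $r$ increases by $\xi$ at each push. The *work* is the sum of $\log\nu_s(e^{\xi t})$ over pushes, where $\nu_s$ is the cell just before the push.

The sweep *fails* when its work exceeds $C\kappa^2$, or when the next move could take its cost above $L_0=C\kappa^2\ell^9\sqrt n$. It *succeeds* if $r$ reaches $\kappa$ without failure. In either case the guide ends the sweep and uses $\theta=-rw$ in the return step, which resets the tilt to zero. Every move costs at least $R^{-10}$, so the limit of $R^{12}$ moves is never reached.

We use two auxiliary laws for a sweep.

- Under $\mathbb Q$, the anchor is redrawn before every move. It is drawn from the current cell for a cut, and from the current cell tilted by $e^{\xi t}$ for a push.
- For $\mathbb Q'$, divide the sweep into *windows*, the $i$th beginning when $r$ first equals $i\Delta$. The anchor is drawn from the current cell at the start of each window and kept throughout that window.

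Here $\Delta$ is a multiple of $\xi$ of order $1/\kappa$, with a small enough constant.

Consider a stretch of moves starting from a cell $\nu^\circ$. Let $p(x)$ be its likelihood given anchor $x$, and let $\varrho$ be the increase in $r$. Each move has conditional $\mathbb Q$-density $\nu^\circ(p_{\rm after}e^{\varrho t})/\nu^\circ(p_{\rm before}e^{\varrho t})$, with $\varrho$ evaluated after that move. The product telescopes to
$$\text{$\mathbb Q$-density of the stretch}=\nu^\circ(pe^{\varrho t})\,e^{-\text{work of the stretch}}.\tag{5}$$

**Lemma 5.** *If the second moment of $t$ in the starting cell is at most $V=20001$, then the sweep succeeds with $\mathbb Q'$-probability at least $1/2$.*

*Proof.* We first work under $\mathbb Q$, with all limits on the sweep removed. It is still finite, because every cut shrinks the support.

**One move.** Each move is a *split* that preserves the cell in expectation, preceded, for a push, by the tilt $e^{\xi t}$. In a split, $m$ has a martingale increment, and the expected drop in $\sigma^2$ equals the variance of that increment. Also, $\Phi$ does not increase in expectation.

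For the tilt, Taylor's formula applies with errors $O(\xi^2n^2R^2)\le\xi/\kappa$. It gives the following bounds.

- The work increment lies between $\xi m$ and $\xi(m+1)$.
- The mean $m$ increases by an amount between $0$ and $\xi\omega^2$.
- The quantity $\omega^2$ grows by a factor of at most $1+2\xi/\kappa$, by the rule for pushing.
- The potential $\Phi$ increases by at most $\xi(\sqrt n\,\Theta\omega+1)$.

For the last bound, $\log\det X\le\operatorname{tr}X-n$ bounds the increase in $\Phi$ by the increase in the mean of $|y|^2$, with $y$ held fixed. The derivative of that mean is $\operatorname{tr}T(\Gamma^{1/2}w)$, which is at most $\sqrt n\,\Theta\omega$ by stability.

**Work.** There are $\kappa/\xi$ pushes, so $\mathbb E\omega^2\le e^2(1+V)$ at each one. The total expected variance lost in splits is therefore $O(1)$. The martingale part of $m$ has second moment $O(1)$, and the total drift of $m$ has expectation $O(\kappa)$. Hence the absolute work increments have expected sum $O(\kappa^2)$.

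**Cost.** Pushes cost $17\kappa\sqrt n$ or less in total. By Lemma 1, canonical cuts have expected total cost at most
$$\frac2{\sqrt n}\big(Cn\ell+C\kappa\sqrt n\,\Theta\big).$$
Selecting the default move at most doubles these costs. A guessed cut costs at most $C\kappa^2\ell^3\Theta^2\mu$, including its selection and its load, and removes variance at least $\mu/(C\ell^3)$ in expectation. So guessed cuts have expected total cost $O(\kappa^2\ell^6\Theta^2)$. With large enough constants in the limits, Markov's inequality gives $\mathbb Q(\text{success})\ge3/4$.

**Passing to $\mathbb Q'$.** A window has $\mathbb Q'$-density $\nu^\circ(p)$. By (5) and Jensen's inequality, its log likelihood ratio of $\mathbb Q$ to $\mathbb Q'$ is
$$-\log\nu_{\rm end}(e^{-\varrho t})-\text{work}\ \le\sum_{\text{pushes }s\text{ in the window}}\xi\,(m_{\rm end}-m_s).$$
Only the drift of $m$ contributes to the expectation of the right side. That expectation is thus at most $\Delta$ times the expected drift in the window. Summing over windows gives
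$$\mathrm{KL}(\mathbb Q\|\mathbb Q')\le C\kappa\Delta\le1/8.$$
By Pinsker's inequality, the two laws are within $1/4$ in total variation. ∎

### C.2 Repeated sweeps

**Lemma 6.** *Suppose that $G\subseteq\{|t|\le1\}$, $\nu(G)\ge e^{-\kappa}$ and $\nu(t^21_{|t|>1})\le200\nu(G)$. Let $\Psi$ consist of $1$, $t^21_{|t|>1}$ and at most three other nonnegative functions. At price $\tilde O(\kappa^6\sqrt n)$, one call to Trim reaches a cell proportional to $\nu W$ with*
$$\nu(W1_G)=\nu(G),\qquad\nu(W\psi)\le100\,\nu(\psi)\ \ (\psi\in\Psi),\qquad\nu(We^{\kappa t})\le e^{C\kappa^2}.$$

*Proof.* Draw one anchor from $\pi=\nu(\cdot\mid G)$ and keep it for the whole call. Let $\mathbb P$ and $W_s$ be as in Lemma 4, so that $\nu(W_s1_G)=\nu(G)$. For $0\le r\le\kappa$, put
$$F_s(r)=\log\nu(W_se^{rt}).$$
For fixed $r$, this is a $\mathbb P$-supermartingale. Restricting the sum to $G$ shows that $F_s(r)\ge-2\kappa$.

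The guide runs up to $S$ sweeps and stops after the first success and its return step. It also *gives up* in either of two cases:

- a sweep is about to start with the second moment of $t$ above $V$;
- a window $i$ is about to start with $F_s(i\Delta)>B_0$.

Here $B_0$ is the work limit plus $\log(10^4S)$.

**Giving up is unlikely.** By (5), the likelihood ratio of $\mathbb Q$ to $\mathbb P$ within a sweep is
$$\frac{\nu(W_se^{rt})}{\nu(W_{\rm start})}\,e^{-\text{work}}.$$
With $\mathbb P$-probability at least $0.94$, this ratio stays at most $100S$ in every sweep, and $\nu(W_s\psi)\le100\nu(\psi)$ for all $s$ and all $\psi\in\Psi$.

On that event, $F_s(r)\le B_0$ at the current value of $r$, as long as the sweep has not failed. Also $\nu(W_s)\ge\nu(G)$, so each sweep starts with second moment at most $1+100\cdot200=V$. The guide therefore never gives up.

**Failing $S$ times is unlikely.** Extend $\mathbb Q'$ to the whole call by using the conditional law of $\mathbb P$ for return steps, and halting on transcripts that $\mathbb P$ cannot produce. By Lemma 5, the event that $S$ sweeps are run and all fail has $\mathbb Q'$-probability at most $2^{-S}$.

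On a window $i$ that starts with weights $W^\circ$, the two conditional densities are
$$\pi(W^\circ p)\ \text{ for }\mathbb P,\qquad\frac{\nu(W^\circ pe^{i\Delta t})}{\nu(W^\circ e^{i\Delta t})}\ \text{ for }\mathbb Q'.$$
Their log ratio is exactly the drop in $F(i\Delta)$ during the window.

Fix $i$. When the first window with this index starts, $F(i\Delta)\le B_0$. It never falls below $-2\kappa$, and its expected drop between such windows is nonnegative. So its expected drops during these windows, over all sweeps, sum to at most $B_0+2\kappa$. There are $O(\kappa^2)$ indices, which gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q')\le C\kappa^2(\kappa^2+\log S).$$
If the constant in $S$ is large enough, (2) shows that $S$ failures have $\mathbb P$-probability at most $0.1$.

**Conclusion.** With probability at least $0.84$, some sweep succeeds with $F(\kappa)\le B_0$, and the bounds for $\Psi$ hold throughout. The return step raises $F(\kappa)$ by more than $\log100$ with probability at most $0.01$. It resets the tilt, so the final cell is proportional to $\nu W$. The total cost is always $O(SL_0)$, and Lemma 4(c) applies. ∎

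### C.3 Both tails

Apply Lemma 6 to $t$ with the extra functions $\psi_1,\psi_2$, obtaining $W_1$. The bounds for $1$ and $t^21_{|t|>1}$ show that the new cell satisfies the hypotheses of Lemma 6. Apply the lemma there to $-t$, with the extra functions $\psi_1,\psi_2,e^{\kappa t}$, obtaining $W_2$. Then $W=W_1W_2$ has the properties in Theorem 3. ∎

## D Proof of Lemma 3

Append a constant coordinate to the points, and continue to call the dimension $n$. After a small change of threshold, $h(x)=\operatorname{sign}\langle a,x\rangle$ on the list, with no inner product equal to zero.

We use the theorem of Diakonikolas et al. (2023), in the form of Alman et al. (2026, Theorem 8). Given a multiset of nonzero vectors in $\mathbb R^n$, a randomized polynomial-time algorithm finds, with high probability, a subspace $E$ of dimension $d\ge1$ and an invertible map $A:E\to E$ such that:

- at least a $d/n$ fraction of the multiset lies in $E$;
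- over these points, $Ax/|Ax|$ has second moment matrix at least $I_E/(2d)$.

Apply it to $\lfloor2N\nu(x)\rfloor$ copies of each point $x$. The uniform distribution on this multiset is at most $2\nu$. Let $u(x)=4\sqrt n\,Ax/|Ax|$ on $E$, and $u(x)=0$ elsewhere.

Let $w_0$ be the unit vector along $A^{-\top}P_Ea$, and put $t_0=\langle w_0,u\rangle/(4\sqrt n)$. Then $|t_0|\le1$, the sign of $t_0$ is $h$ wherever $t_0\ne0$, and $\nu(t_0^2)\ge1/(4n)$.

For powers of two $c\in[1/(4\sqrt n),1]$, let $q(c)=\nu(c/2<|t_0|\le c)$. Smaller values of $|t_0|$ contribute at most $1/(16n)$ to the second moment, so $\sum_cc^2q(c)\ge1/(8n)$. Let $c_*$ maximize $c^3q(c)$. Since $\sum_c1/c\le8\sqrt n$ and $\sum_{c>c_*}1/c\le1/c_*$,
$$q(c_*)\ge n^{-3/2}/64,\qquad\sum_{c>c_*}c^2q(c)\le c_*^2\,q(c_*).$$
Take $t=\pm t_0/c_*$ and $G=\{1/2<t\le1\}$, with the sign chosen so that $\nu(G)\ge q(c_*)/2$. The function $t$ is a form because $4\sqrt n\,c_*\ge1$. ∎

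## E Proof of Theorem 2

The running time is clear. Let $b=\log(10kn^2)$, and let $e^B$, with $B=C\kappa^2$, be the last bound in Theorem 3.

**State.** The analysis maintains weights $\beta\ge0$, a set $J\subseteq[k]$ of active indices, forms $t_j=\langle w_j,u_j\rangle$ for $j\in J$, and a function $D\ge0$. Write $t_J=\sum_{j\in J}t_j$. We require that:

- $h_j$ is constant on $\{t_j>0\}$, and $|t_j|\le D$, for each $j\in J$;
- the current cell is proportional to $\beta e^{\Lambda t_J}$.

Initially $\beta$ is uniform, $J=\emptyset$ and $D=0$. Define
$$Z_J=\sum_x\beta e^{\Lambda t_J},\qquad Z^-=\sum_x\beta,\qquad Z^+=\sum_x\beta e^{2k\Lambda D}.$$
We show that, at price $\tilde O(\kappa^6\sqrt n)$ per round, the state after $s$ rounds satisfies
$$\log Z_J-b|J|\ge s\Lambda/4,\qquad Z^-\le10^{6s},\qquad Z^+\le10^{6s}e^{2B}.\tag{6}$$
By Cauchy–Schwarz, (6) implies
$$Z_J\le\sqrt{Z^-Z^+}\le10^{6s}e^B.\tag{7}$$

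**Adding a halfspace.** Suppose that $J\ne[k]$. At price $\log(2k)$, step 1 chooses $j\notin J$ and Frame succeeds. Let $t_j$ and $G$ be given by Lemma 3. Apply Theorem 3 with
$$\psi_1=e^{-\Lambda t_J},\qquad\psi_2=e^{2k\Lambda D-\Lambda t_J}.$$
Replace $\beta$ by $\beta W$ and $D$ by $\max(D,|t_j|)$.

The new $Z_{J\cup\{j\}}$ is at least $\nu(G)e^{\Lambda/2}$ times the old $Z_J$. If the constant in $\Lambda$ is large enough, adding $j$ therefore raises $\log Z_J-b|J|$ by at least $\Lambda/4$.

The sum $Z^-$ grows by a factor of at most $10^4$. Where $|t_j|$ exceeds the old $D$, we have $e^{2k\Lambda|t_j|}\le e^{\Lambda t_J}e^{\kappa|t_j|}$. So, in terms of the old sums, the new $Z^+$ is at most
$$10^4Z^++Z_Je^B\le(10^4+1)\,10^{6s}e^{2B}.$$

**Choosing the active set.** Let $J'\subseteq J\cup\{j\}$ maximize $\log Z_{J'}-b|J'|$, and let $\pi\propto\beta e^{\Lambda t_{J'}}$. For $i\in J'$, maximality gives
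$$\pi(t_i\le0)\le\pi(e^{-\Lambda t_i})=Z_{J'\setminus\{i\}}/Z_{J'}\le e^{-b}.$$

Guide step 3 with an anchor from $\pi$, using $\theta=\Lambda(1_{i\in J'}-1_{i\in J})w_i$ for the map $u_i$. This costs $O(k\Lambda\sqrt n)$. By Lemma 4, the resulting cell is $\pi W'$, where $\pi(W')=1$. With guided probability at least $0.7$, both of the following hold:

- replacing $\beta$ by $\beta W'$ multiplies each of $Z^-$ and $Z^+$ by at most $10$;
- the set where some $t_i\le0$, $i\in J'$, has mass at most $10ke^{-b}=n^{-2}$ in the new cell.

This replacement leaves $Z_{J'}$ unchanged. So (6) holds for $s+1$, with active set $J'$.

**Termination.** If $J'=[k]$, the cell has the required property and we stop. Otherwise we continue. Either decision has price $\log2$.

For $\Lambda\ge8\log10^6$, (6) and (7) force $s\le8B/\Lambda$. So we stop within $O(\kappa^2)$ rounds. The total price is $\tilde O(\kappa^8\sqrt n)=\tilde O(k^8\sqrt n)$. ∎

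## F Proof of Theorem 1

Let $L\ge\sqrt n$ be the price in Theorem 2, and take $N=\lceil e^{200L}\rceil$. Abort Algorithm 1 if its load would exceed $L$.

**The output is spread out.** By Jensen's inequality, the normalizer of a Gaussian step is at least $\exp(\langle Y,\nu(u)\rangle-8n\tau)$. So the output satisfies, at each point,
$$\log(N\nu(x))\le L+\sum_{\text{Gaussian steps }s}\langle Y_s,u_s(x)-\nu_s(u_s)\rangle.$$
The sum is a martingale with conditionally Gaussian increments, whose conditional variances total at most $4L$. It exceeds $99L$ with probability at most $e^{-99^2L/8}$. By a union bound, an output with $\max_x\nu(x)>N^{-1/2}$ has probability at most $1/N$.

**A weak predictor.** Let $q=Cn$ be a sample size for which, with prob. at least $0.9$, every halfspace consistent with $q$ examples of a halfspace has error at most $0.1$ (Blumer et al., 1989).

Insert the test point at a uniform position $I$ among $N-1$ training points, and run Algorithm 1 on the unlabeled list. Draw $q+1$ indices independently from its output $\nu$. Predict $0$ if the run was aborted, if $\max\nu>N^{-1/2}$, or if $I$ was drawn.

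Otherwise, fit a halfspace $\hat h$ to the first $q$ draws by linear programming, taking a constant if none fits. With $x'$ the last draw, predict
$$\phi=\nu(x_I)\,\hat h(x_I)\,\hat h(x')f(x')\in[-1,1].$$

Let $\mathcal E$ be the event that the run is not aborted and $\max\nu\le N^{-1/2}$. The list is i.i.d., and $I$ is independent of it. For the analysis, define $\hat h$ from the true labels even when $I$ is drawn. Averaging over $I$ and then over $x'$ gives
$$\mathbb E[f(x_I)\phi]\ge\frac1N\Big(\mathbb E\big[1_{\mathcal E}\,\nu(f\hat h)^2\big]-(q+1)N^{-1/2}\Big).$$

With probability at least $e^{-L}-1/N$, both $\mathcal E$ and the conclusion of Theorem 2 hold. Then $f$ agrees with a halfspace outside $\nu$-mass $n^{-2}$, so $\nu(f\hat h)\ge1/2$ with conditional probability at least $0.8$. Therefore
$$\mathbb E[f(x_I)\phi]\ge a:=e^{-L}/(10N)=e^{-O(L)}.$$

**Boosting.** Thresholding $\phi$ at a uniform point of $[-1,1]$ makes it Boolean and preserves this expectation. Fixing the training sample and all coins gives a hypothesis that can be evaluated in time $e^{O(L)}$. With probability at least $a/2$, its correlation with $f$ is at least $a/2$.

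Repetition and validation on fresh examples give a weak learner for every distribution, with advantage $e^{-O(L)}$ and running time $e^{O(L)}$. Boosting (Schapire, 1990; Freund, 1995) converts a distribution-free weak learner into a PAC learner, with overhead polynomial in the inverse advantage, $1/\varepsilon$ and $\log(1/\delta)$. This proves Theorem 1. ∎
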